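\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\eb}{\epsilon_{\rm bin}}

\title{Unfolding without a Wasserstein Loss:\\ Sharp Limits for Binned Richardson--Lucy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig, Faktor, and Nachman proposed unfolding with a $p$-Wasserstein loss and found numerically that it leaves a smaller Wasserstein residual than binned Richardson--Lucy (RL) deconvolution. We determine how large this advantage can be, for measures on $[0,1]^d$ and noise models with finitely many states. Suppose Wasserstein unfolding has residual at most $\tau$. On a uniform histogram, with the numbers of bins and iterations tuned in hindsight, the worst-case residual of RL is of order $\tau^{1/(4p)}$, up to a logarithm. If the histogram is replaced by the best Markov kernel fixed in advance, it is of order
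\[
\tau^\alpha,\qquad \alpha=\min\Big\{\frac1p,\ \frac{2p+d}{2p+2d}\Big\},
\]
up to a logarithm at one value of $p$. A multiscale spline binning attains this order. Both lower bounds need only two states and hold at every iteration. When RL is run to convergence, tailoring the kernel to the noise model does not improve $\alpha$. For $p=2$, the two exponents are $1/8$ and $1/2$ in every dimension. In contrast, if $p=2$ and the data lies within $\tau$ of a density bounded above and below, multiscale binning achieves residual $O(\tau\log(1/\tau))$.
\end{abstract}

\section{Introduction}

In \emph{data unfolding}, a detector turns true signals into noisy measurements, and one looks for the distribution of signals that best explains what was observed. We consider $L\ge2$ possible signals, called \emph{states}, and measurements in $\Y=[0,1]^d$. A noise model is a family $\rho=(\rho_k)_{k=1}^L$ in $\PP(\Y)$, and a probability vector $\sigma$ predicts the measurements $\nu_\sigma=\sum_k\sigma_k\rho_k$. Given measured data $\nu\in\PP(\Y)$ and $1\le p<\infty$, the optimal transport (OT) unfolding of Craig, Faktor, and Nachman \cite{CFN} solves
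\begin{equation}\label{OT}
\OPT:=\min_\sigma W_p(\nu_\sigma,\nu).
\end{equation}

The established method in physics is Richardson--Lucy (RL) deconvolution \cite{Ri,Lu}, which minimizes a Kullback--Leibler divergence. This divergence is infinite when $\nu$ and the $\rho_k$ are point clouds with disjoint supports, so both are binned first. More generally, one may pass both through a \emph{channel}, by which we mean a Markov kernel $K$ from $\Y$ to any measurable space. This covers irregular bins, kernel smoothing, feature maps, and random mixtures of these. RL then minimizes
\[
F(\sigma):=\KL(K\nu\,|\,K\nu_\sigma).
\]
Let $a$ and $b_k$ be the densities of $K\nu$ and $K\rho_k$ with respect to a common dominating measure, and let $b_\sigma=\sum_k\sigma_kb_k$. The RL iterates are
\begin{equation}\label{RL}
\sigma^0_k=\frac1L,\qquad \sigma^{l+1}_k=\sigma^l_k\int_{\{a>0\}}\frac{a\,b_k}{b_{\sigma^l}}.
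\end{equation}
If $F(\sigma^0)<\infty$, as in every problem considered below, they converge to a minimizer $\sigma^\infty$ of $F$. As in \cite{CFN}, we judge them by their \emph{residual} against the unbinned data,
\[
\Res^l_K:=W_p(\nu_{\sigma^l},\nu),\qquad l\in\{0,1,\dots,\infty\}.
\]

The experiments of \cite[\S4]{CFN} show that OT unfolding generally has the smaller residual, that the gap is widest for sparse point clouds, and that RL depends non-monotonically on the number of bins. Since $\OPT\le\Res^l_K$ by definition, the real question is the size of the gap. Could a better choice of bins, or something better than bins, close it? The present work answers this question with upper and lower bounds whose exponents match. The gap is polynomial for every channel chosen without seeing the data, although the best channel improves greatly on histograms.

\subsection{Relation to Previous Work}

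Minimum Wasserstein estimators were studied in \cite{BBR,BJGR}, and existence and uniqueness for OT unfolding were established in \cite{CFN}. The comparison with RL in \cite{CFN} is numerical. So are the studies of the choice of bins by Gagunashvili \cite{Ga} and of poorly overlapping supports by Qureshi et al.\ \cite{QDTN}. Smoothing both model and data before minimizing a divergence goes back to Basu and Lindsay \cite{BL}. We know of no earlier bounds on the residual of these methods in terms of $\OPT$.

The closest theory is that of Vayer and Gribonval \cite{VG}, who ask when $W_p$ is bounded by a power of a kernel norm. They show that on all measures in a ball the power is at most $2/d$, and they also identify an obstruction at $1/p$ caused by mixtures of separated measures. Our examples for the exponent $1/p$ use the same feature of $W_p$. However, our lower bounds concern the output of an algorithm whose loss is not a norm, and they hold for arbitrary channels. Our exponent $\alpha$ is at least $\min\{1/p,1/2\}$ in every dimension.

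Several tools are borrowed. Lemma \ref{em} is classical \cite{CT,VSK}. Proposition \ref{oracle} is a deterministic form of the robustness of maximum likelihood on convex models; see Baraud and Birg\'e \cite[\S6]{BB}. Inequality \eqref{decode} is a spline version of the multiscale bounds in \cite{DSS,FG}, and a recent version with blurring is due to Zighem \cite{Zi}. Lemma \ref{test} is modeled on the comparison between the contraction coefficient and the Hellinger diameter of a channel \cite{OP}. In \S\ref{cube} we use Enflo's cube argument \cite{En} and a badly complemented subspace of $\ell^1$ of the kind found by Sobczyk \cite{So}.

\subsection{Main Results}

Throughout, $c,C,\tau_0>0$ depend only on $p$ and $d$ unless stated otherwise, and $0<\tau\le\tau_0$. Our first lower bounds come from problems of a simple form. A \emph{two-state example with exponent $\beta$} consists of finitely supported measures $\rho_0,\rho_1,\nu$ such that
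\begin{equation}\label{twostate}
W_p(\rho_0,\nu)\le\tau,\qquad W_p^p(\nu_\sigma,\nu)\ge c\,\sigma_1\tau^{p\beta}\quad\text{for all }\sigma=(\sigma_0,\sigma_1).
\end{equation}
Thus $\OPT\le\tau$, and OT unfolding gives weight at most $C\tau^{p(1-\beta)}$ to the wrong state $1$.

We begin with histograms, following \cite[\S4.1.3]{CFN}. Fix $\eb\in(0,1/2]$. Partition $\Y$ into $n^d$ congruent half-open cubes, closed along the upper faces of $\Y$. The channel $H_n$ returns the cell containing $y$ with probability $1-\eb$, and a uniformly random cell otherwise.

\begin{theorem}\label{thm:hist}
\leavevmode
\begin{enumerate}
\item For every $(\rho,\nu)$ with $\OPT\le\tau$, there is an $n\le4\tau^{-1/2}$ such that
\[
\Res^l_{H_n}\le C\big(\tau\log^2(1/\tau)\big)^{1/(4p)}\qquad\text{for all }l\ge\tau^{-2}\log L.
\]
\item There is a two-state example with exponent $1/(4p)$ in which $\sigma_1^l\ge1/2$, and hence $\Res^l_{H_n}\ge c\,\tau^{1/(4p)}$, simultaneously for all $n\ge1$ and all $l$.
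\end{enumerate}
\end{theorem}

The exponent has an arithmetic origin. Grids with different prime values of $n$ share no interior edges, but their edges come within about $n^{-2}$ of one another.

We next optimize over all channels. Let $p_d$ be the root in $(1,2)$ of $2p(p-1)=d(2-p)$, and set
\[
\alpha:=\min\Big\{\frac1p,\frac{2p+d}{2p+2d}\Big\}
=\begin{cases}(2p+d)/(2p+2d),&p\le p_d,\\ 1/p,&p\ge p_d.\end{cases}
\]
Note that $\alpha<1$ for all $p$ and $d$.

\begin{theorem}\label{thm:channel}
\leavevmode
\begin{enumerate}
\item There is a channel $K$ with at most $C\tau^{-d}$ outputs, depending only on $p,d,\tau$, such that for every $(\rho,\nu)$ with $\OPT\le\tau$ and all $l\ge\tau^{-2}\log L$,
\[
\Res^l_K\le\begin{cases}C\tau^\alpha,&p\ne p_d,\\ C\tau^\alpha\log^{1/p}(1/\tau),&p=p_d.\end{cases}
\]
\item For every channel $K$, there is a two-state example with exponent $\alpha$ in which $\sigma_1^l\ge1/2$, and hence $\Res^l_K\ge c\,\tau^\alpha$, for all $l$.
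\end{enumerate}
\end{theorem}

In practice the noise model is known from simulation, and the channel may be designed around it. For RL run to convergence, this does not change the exponent.

\begin{theorem}\label{thm:tailored}
For each $\tau$, there is a noise model $\rho$, consisting of finitely many finitely supported measures, with the following property. For every channel $K$, there is finitely supported data $\nu$ with $\OPT\le\tau$ and
\[
\Res^\infty_K\ge\begin{cases}c\,\tau^\alpha,&p\le p_d,\\ c\,\tau^\alpha/\log(1/\tau),&p>p_d.\end{cases}
\]
\end{theorem}

In all of these examples the data has gaps much wider than $\tau$. Our last result shows that, for $p=2$ and well spread data, the advantage of OT unfolding over multiscale binning is at most logarithmic. This is consistent with the observation in \cite{CFN} that RL catches up as the point clouds become denser.

\begin{theorem}\label{thm:spread}
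Let $p=2$. There is a channel $K$ with at most $C\tau^{-d}$ outputs, depending only on $d,\tau$, with the following property. Suppose $\OPT\le\tau$ and $W_2(\nu,\lambda)\le\tau$ for some $\lambda\in\PP(\Y)$ with density between $1/\Lambda$ and $\Lambda$. Then
\[
\Res^l_K\le C_{d,\Lambda}\,\tau\log(1/\tau)\qquad\text{for all }l\ge\tau^{-2}\log L.
\]
\end{theorem}

Figure \ref{summary} collects the exponents.

\begin{figure}[h]
\[
\begin{array}{|l|c|c|c|c|}
\hline
\text{Method}&\text{general }p&p=1&p=2&\text{Result}\\ \hline
\text{RL, best histogram in hindsight}&1/(4p)&1/4&1/8&\text{Thm. \ref{thm:hist}}\\ \hline
\text{RL, best channel chosen before the data}&\alpha&\frac{d+2}{2d+2}&1/2&\text{Thms. \ref{thm:channel}, \ref{thm:tailored}}\\ \hline
\text{OT unfolding}&1&1&1&\eqref{OT}\\ \hline
\end{array}
\]
\caption{The exponent of $\tau$ in the worst-case residual when $\OPT\le\tau$, ignoring logarithms.}
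\label{summary}
\end{figure}

\subsection{Future work}

We have not determined the exact logarithmic factors. We also do not know the best exponent when the channel may depend on $\nu$ but not on $\rho$. It is at most $(2p+d)/(2p+2d)$, because the data in Proposition \ref{cubetwo} does not depend on $K$. Apart from uniform histograms, channels that depend on both $\rho$ and $\nu$ are outside the scope of our lower bounds.

\subsection{Outline}

In \S\ref{sec:rl}, we collect estimates for RL that hold for every channel. In \S\ref{sec:hist}, we treat histograms. In \S\ref{sec:multi}, we construct the multiscale channel and prove its guarantees. In \S\ref{sec:sharp}, we prove the lower bounds for general channels.

\section{Estimates for RL Unfolding}\label{sec:rl}

\subsection{Convergence of the iterations}

We include a proof of the following known result for completeness.

\begin{lemma}\label{em}
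Suppose $F(\sigma^0)<\infty$. Then $F(\sigma^l)$ is nonincreasing, $F(\sigma^l)\le\min F+(\log L)/l$, and $\sigma^l$ converges to a minimizer of $F$.
\end{lemma}

\begin{proof}
Let $\sigma^+$ denote the update \eqref{RL} of a vector $\sigma$ with $F(\sigma)<\infty$. Jensen's inequality with the weights $\sigma_kb_k/b_\sigma$ gives
\[
F(\sigma)-F(\sigma^+)=\int a\log\sum_k\frac{\sigma_kb_k}{b_\sigma}\frac{\sigma_k^+}{\sigma_k}\ge\KL(\sigma^+|\sigma).
\]
Hence $F(\sigma^l)$ is nonincreasing, and every minimizer $\tilde\sigma$ is a fixed point. Minimizers exist because $F$ is lower semicontinuous. If $\tilde\sigma_k>0$, then $\pi_k=ab_k/b_{\tilde\sigma}$ is a probability density, $\sigma_k^l>0$ for all $l$, and
\[
\log\frac{\sigma^{l+1}_k}{\sigma^l_k}=\log\int\pi_k\frac{b_{\tilde\sigma}}{b_{\sigma^l}}\ge\int\pi_k\log\frac{b_{\tilde\sigma}}{b_{\sigma^l}}.
\]
Multiplying by $\tilde\sigma_k$ and summing yields $\KL(\tilde\sigma|\sigma^l)-\KL(\tilde\sigma|\sigma^{l+1})\ge F(\sigma^l)-\min F$. Since $\KL(\tilde\sigma|\sigma^0)\le\log L$, the rate follows by telescoping. Every limit point of $\sigma^l$ is therefore a minimizer. Taking $\tilde\sigma$ to be such a point, $\KL(\tilde\sigma|\sigma^l)$ decreases to zero.
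\end{proof}

\subsection{Which states RL selects}

For probability densities $a,b$, define the Le Cam divergence
\[
\Delta(a,b):=\int\frac{(a-b)^2}{a+b}.
\]
We use the following standard facts; see \cite{LC,To}. The function $\sqrt\Delta$ is a metric, $\Delta$ and $\KL$ do not increase under Markov kernels, and
\begin{equation}\label{facts}
\tfrac12\|a-b\|_1^2\le\Delta(a,b)\le\|a-b\|_1,\qquad\tfrac12\Delta(a,b)\le\KL(a|b)\le\int\frac{(a-b)^2}{b}.
\end{equation}
If $|\psi|\le1$, then
\begin{equation}\label{psi}
\Big(\int\psi(a-b)\Big)^2\le\Delta(a,b)\int\psi^2(a+b),\qquad\int\psi^2(a+b)\le4\int\psi^2b+\Delta(a,b).
\end{equation}
The first inequality is Cauchy--Schwarz. The second follows from $(a+b)^2-(a-b)^2\le4b(a+b)$.

Our upper bounds rest on the following proposition.

\begin{proposition}\label{oracle}
Suppose $F(\sigma^0)<\infty$. For every $\sigma$ and $1\le l\le\infty$,
\[
\Delta(K\nu_{\sigma^l},K\nu_\sigma)\le20\,\Delta(K\nu,K\nu_\sigma)+4(\log L)/l.
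\]
\end{proposition}

\begin{proof}
Write $b=b_{\sigma^l}$, $b'=b_\sigma$, $\psi=(b'-b)/(b'+b)$, $x=\Delta(b,b')$, and $y=\Delta(a,b')$. By Lemma \ref{em} and $\log t\ge1-1/t$,
\[
\frac{\log L}{l}\ge F(\sigma^l)-F\Big(\frac{\sigma^l+\sigma}2\Big)=\int a\log\frac{b+b'}{2b}\ge\int a\psi.
\]
We have $\int b'\psi=x/2$ and $\int\psi^2b'\le x$. Hence \eqref{psi} gives
\[
\int a\psi\ge\frac x2-\sqrt{y(4x+y)}\ge\frac x2-2\sqrt{xy}-y\ge\frac x4-5y.\qedhere
\]
\end{proof}

In the other direction, RL cannot favor a state that the channel makes look much worse than its competitor.

\begin{proposition}\label{select}
Consider two states $0,1$. Suppose that $\Delta(K\nu,K\rho_0)>36\,\KL(K\nu|K\rho_1)$, or that $K\rho_0=K\rho_1=K\nu$. Then $\sigma^l_1\ge1/2$ for all $l$.
\end{proposition}

\begin{proof}
In the second case the iterates are constant. In the first, regard $F$ as a convex function of $\sigma_1\in[0,1]$. Then $F(1/2)\le F(1)+\log2<\infty$. Directly from the definition of $\Delta$,
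\[
\Delta\Big(a,\frac{a+b_0}2\Big)\ge\frac{\Delta(a,b_0)}6>6F(1),\qquad
\Delta\Big(\frac{a+b_0}2,\frac{b_1+b_0}2\Big)\le\frac{\Delta(a,b_1)}2\le F(1).
\]
By \eqref{facts} and the triangle inequality, $\sqrt{2F(1/2)}>(\sqrt6-1)\sqrt{F(1)}$, so $F(1/2)>F(1)$. By convexity, $F>F(1/2)$ on $[0,1/2)$. Since $F(\sigma^l)\le F(1/2)$, the claim follows.
\end{proof}

To bound residuals from below, we use the following consequence of the definition of $W_p$. If $G$ is a Borel set and $G^t=\{y:\operatorname{dist}(y,G)<t\}$, then
\begin{equation}\label{gap}
W_p^p(\mu,\nu)\ge t^p\big(\nu(G)-\mu(G^t)\big).
\end{equation}

\section{Histograms: Comparison of OT and RL}\label{sec:hist}

\subsection{A good number of bins}

We find a good grid by averaging over primes.

\begin{proof}[Proof of Theorem \ref{thm:hist}(i)]
Let $\sigma_*$ solve \eqref{OT}, and let $\gamma$ be an optimal plan between $\nu$ and $\nu_{\sigma_*}$. Set $N=\lceil\tau^{-1/2}\rceil$. The fractions $j/n$, with $n\in(N,2N]$ prime and $0<j<n$, are distinct and at least $(2N)^{-2}$ apart. Hence two points $y,y'$ lie in different cells of $H_n$ for at most
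\[
\sum_{i=1}^d\big(1+4N^2|y_i-y_i'|\big)
\]
of these primes. The integral of this quantity against $\gamma$ is at most $d+4\sqrt dN^2\tau\le C$. By Chebyshev's theorem, there are at least $cN/\log N$ primes in $(N,2N]$. For one of them, therefore,
\[
\|H_n\nu-H_n\nu_{\sigma_*}\|_1\le C(\log N)/N.
\]
Proposition \ref{oracle} and \eqref{facts} give $\|H_n\nu_{\sigma^l}-H_n\nu_{\sigma_*}\|_1\le C\sqrt{(\log N)/N}$. Since $\eb\le1/2$, the cell masses of $\nu_{\sigma^l}$ and $\nu_{\sigma_*}$ obey a bound of the same form. Matching as much mass as possible within cells, we obtain
\[
W_p^p(\nu_{\sigma^l},\nu_{\sigma_*})\le C\big(N^{-p}+\sqrt{(\log N)/N}\big)\le C\big(\tau\log^2(1/\tau)\big)^{1/4}.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{An example that defeats every number of bins}

We now construct two nearby measures that every nontrivial histogram separates.

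\begin{proposition}\label{teeth}
Let $d=1$ and let $N$ be a sufficiently large integer. There are finitely supported $\nu,\rho_0\in\PP([0,1])$ such that
\begin{enumerate}
\item $W_\infty(\nu,\rho_0)\le32N^{-2}$;
\item both have mass at least $1/4$ at $0$, mass $1/4$ at $1$, and no mass in $(3/4,1)$;
\item $\Delta(H_n\nu,H_n\rho_0)\ge c/N$ for every $n\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{tooth} is an interval $[x-t,x+t]$ with a mass $m$. The measure $\nu$ places this mass at the left endpoint, and $\rho_0$ places it at the right endpoint. We use three families of teeth:
\begin{enumerate}[label=(\alph*)]
\item for each prime $q\le\sqrt N$, take $x_q=\lceil q/2\rceil/q$, $t=N^{-3}$, and $m_q=1/(8\sqrt N)$;
\item for each prime $q\in(\sqrt N,N]$, take $x_q=\lceil qs_q\rceil/q$ with $s_q=\frac14+\frac18\sqrt{q/N}$, $t=N^{-3}$, and $m_q=1/(8\sqrt{qN})$;
\item for each integer $1\le j\le N/16$, take $x=2j/N$, $t=16N^{-2}$, and $m=1/(8N)$.
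\end{enumerate}
The centers lie in $[\frac12,\frac23]$, $[\frac14,\frac38+N^{-1/2}]$, and $(0,\frac18]$, respectively. The total mass is at most $\frac18+\frac14+\frac1{128}<\frac12$. Both measures place mass $1/4$ at $1$ and the remainder at $0$. This gives (i) and (ii).

For (iii), note that any single cell $Q$ of $H_n$ gives the bound
\begin{equation}\label{cell}
\Delta(H_n\nu,H_n\rho_0)\ge\frac{(\nu(Q)-\rho_0(Q))^2}{4\,(\nu(Q)+\rho_0(Q)+1/n)}.
\end{equation}

Suppose first that $n>N$. By Dirichlet's approximation theorem, there are integers $1\le j\le N/16$ and $i$ with $|2jn/N-i|<16/N$. Thus the grid point $i/n$ is interior to the $j$th tooth of family (c). Let $Q$ be the cell containing the left endpoint of this tooth. It does not contain the right endpoint, and all other atoms are more than $1/N$ from the left endpoint. Hence $\nu(Q)=1/(8N)$ and $\rho_0(Q)=0$, and \eqref{cell} gives (iii).

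Now suppose that $2\le n\le N$. If $q$ is a prime factor of $n$, then $H_q$ is obtained from $H_n$ by merging outputs. We may therefore assume that $n=q$ is prime. Let $Q$ be the cell with left endpoint $x_q$. It meets no tooth of family (c). For a prime $q'\le N$ with $q'\ne q$, the center $x_{q'}$ has exact denominator $q'$. It is therefore at least $N^{-2}$ from every multiple of $1/q$, and its tooth lies within one cell. Consequently,
\[
\rho_0(Q)-\nu(Q)=m_q.
\]
If $q\le\sqrt N$, then \eqref{cell} is at least $m_q^2/12$, which gives (iii).

If $q>\sqrt N$, then $Q$ meets only teeth of family (b). If it meets the tooth of $q'$, then $x_{q'}\in Q$, so $|s_{q'}-s_q|\le3/\min\{q,q'\}$. Equivalently,
\[
|\sqrt{q'}-\sqrt q|\le\frac{24\sqrt N}{\min\{q,q'\}}\le24.
\]
For large $N$, the second inequality forces $q/2\le q'\le2q$, and the first then gives $|q'-q|\le144\sqrt{N/q}$. So $Q$ meets at most $C\sqrt{N/q}$ teeth, each of mass at most $C/\sqrt{qN}$. It follows that $\nu(Q)+\rho_0(Q)\le C/q$, and \eqref{cell} is at least $cqm_q^2\ge c/N$.
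\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hist}(ii)]
Set $N=\lceil(32\sqrt d/\tau)^{1/2}\rceil$, take $\nu,\rho_0$ from Proposition \ref{teeth}, and let
\[
\rho_1=\nu+\eta(\delta_0-\delta_1),\qquad\eta=c_0/\sqrt N.
\]
For $\eta\le1/8$, inequality \eqref{facts} gives $\KL(\nu|\rho_1)\le12\eta^2$. Push all three measures forward by $y\mapsto(y,\dots,y)\in\Y$. This multiplies distances by $\sqrt d$, so $W_p(\rho_0,\nu)\le\tau$. It also makes $\Y$ the bounding box of the noise model. Merging cells with the same first index recovers the one dimensional histogram, so Proposition \ref{teeth}(iii) still holds.

If $c_0$ is small enough, the first alternative of Proposition \ref{select} holds for all $n\ge2$. The second holds for $n=1$. Thus $\sigma_1^l\ge1/2$ for all $n$ and $l$. Finally, \eqref{gap} with $G=\{(1,\dots,1)\}$ and $t=1/4$ gives $W_p^p(\nu_\sigma,\nu)\ge4^{-p}\sigma_1\eta\ge c\,\sigma_1\tau^{1/4}$.
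\end{proof}

\section{Multiscale Binning}\label{sec:multi}

\subsection{Definition of the channel}

Let $B$ be the quadratic B-spline, that is, the convolution of three copies of $\mathbf 1_{[0,1]}$. It is log-concave and supported on $[0,3]$, its integer translates sum to one, and $\sqrt B$ is Lipschitz. It satisfies
\[
B(x)=\sum_{i=0}^3t_iB(2x-i),\qquad(t_0,t_1,t_2,t_3)=\tfrac14(1,3,3,1).
\]
For $j\ge0$, let $h_j=2^{-j}$ and $I_j=\{-2,\dots,2^j-1\}^d$, and define
\[
\varphi_{j,z}(y)=\prod_{i=1}^dB(2^jy_i-z_i),\qquad z\in I_j,\ y\in\Y.
\]
For each $j$, these functions sum to one on $\Y$, and at most $3^d$ of them are nonzero at any point. Each has support of diameter at most $Ch_j$ and integral over $\Y$ comparable to $h_j^d$. We add a level $j=-1$, with $h_{-1}=2$, consisting of the single function $1$. On $\Y$, we have
\begin{equation}\label{refine}
\varphi_{j,z}=\sum_{z'\in I_{j+1}}T_j(z',z)\,\varphi_{j+1,z'},\qquad\sum_{z\in I_j}T_j(z',z)=1.
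\end{equation}
Here $T_{-1}=1$, and $T_j(z',z)=\prod_it_{z_i'-2z_i}$ for $j\ge0$, with $t_i=0$ outside $\{0,1,2,3\}$. If $T_j(z',z)>0$, we call $z'$ a \emph{child} of $z$. Each index is a child of at most $2^d$ indices.

Write $\mu_j(z)=\int\varphi_{j,z}\,d\mu$. Let $K_j$ be the channel with $K_j\mu=\frac12\mu_j+\frac12{\rm Unif}(I_j)$, and set
\begin{equation}\label{Dj}
\Delta_j(\mu,\mu'):=\Delta(K_j\mu,K_j\mu')=\sum_{z\in I_j}\frac{(\mu_j(z)-\mu_j'(z))^2}{2\mu_j(z)+2\mu_j'(z)+4/|I_j|}.
\end{equation}
Fix $J=\lceil\log_2(1/\tau)\rceil$ and positive weights $w_0,\dots,w_J$ summing to one. Our channel $K$ draws a level $j$ with probability $w_j$, and returns $j$ together with the output of $K_j$. It has at most $C\tau^{-d}$ outputs, and
\[
\Delta(K\mu,K\mu')=\sum_{j=0}^Jw_j\Delta_j(\mu,\mu').
\]
The uniform background makes $F$ finite. For $p<2$, it also prevents cells of very small mass from dominating \eqref{Dj}.

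\subsection{Comparison with the Wasserstein metric}

Let $q=\min\{p,2\}$ and $\kappa=d(1/q-1/2)$, and define
\[
A_j:=\min\big\{\tau h_j^{-1-\kappa},\ (\tau/h_j)^{q/2}\big\}\ge\tau.
\]

\begin{proposition}\label{compare}
Let $\mu,\mu'\in\PP(\Y)$. If $W_p(\mu,\mu')\le\tau$, then $\Delta_j(\mu,\mu')\le CA_j^2$ for $0\le j\le J$. Without this assumption,
\begin{equation}\label{decode}
W_p^p(\mu,\mu')\le C\Big(h_J^p+\sum_{j=0}^Jh_j^p\sqrt{\Delta_j(\mu,\mu')}\Big).
\end{equation}
\end{proposition}

\begin{proof}
For the first claim, fix $j$ and let $\gamma$ be an optimal plan. Set
\[
s_z=\sqrt{\varphi_{j,z}},\qquad e_z=\int|s_z(y)-s_z(y')|^q\,d\gamma,\qquad m_z=\mu_j(z)+\mu_j'(z).
\]
Each $s_z$ is $C/h_j$-Lipschitz, and at most $2\cdot3^d$ of them are nonzero at $y$ or $y'$. Hence $\sum_ze_z\le C(\tau/h_j)^q$. Let $r\in\{q,2\}$. Since $0\le s_z\le1$ and the conjugate exponent of $r$ is at least $2$, H\"older's inequality gives
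\[
|\mu_j(z)-\mu_j'(z)|\le\int|s_z(y)-s_z(y')|\,\big(s_z(y)+s_z(y')\big)\,d\gamma\le2\,e_z^{1/r}m_z^{1-1/r}.
\]
The $z$th term of \eqref{Dj} is therefore at most
\[
Ce_z^{2/r}(m_z+h_j^d)^{1-2/r}\le Ce_z^{2/r}h_j^{d(1-2/r)}.
\]
Summing, and using $\sum_ze_z^{2/r}\le(\sum_ze_z)^{2/r}$, gives the two bounds in $A_j^2$.

For \eqref{decode}, we build a plan from fine to coarse. Split $\mu$ and $\mu'$ into the pieces $\varphi_{J,z}\mu$ and $\varphi_{J,z}\mu'$, labeled by $z\in I_J$. At each level $j=J,\dots,-1$, match as much mass as possible between the two pieces with the same label. Then, if $j\ge0$, divide the unmatched mass with label $z'$ among the labels $z\in I_{j-1}$ in the proportions $T_{j-1}(z',z)$.

By \eqref{refine} and induction, the two pieces with label $z$ at level $j$ are concentrated on $\{\varphi_{j,z}>0\}$, and their masses differ by $\mu_j(z)-\mu_j'(z)$. Thus mass matched at level $j$ travels at most $Ch_j$. The mass of $\mu$ left unmatched after level $j$ is $\frac12\|\mu_j-\mu_j'\|_1$. This vanishes for $j=-1$, and is at most $\sqrt{2\Delta_j}$ for $j\ge0$ by \eqref{facts}. It bounds the mass matched at level $j-1$, and summing the costs proves \eqref{decode}.
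\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:channel}(i)]
Set
\[
S=\sum_{j=0}^Jh_j^pA_j,\qquad Z=\sum_{j=0}^J\frac{h_j^p}{A_j},\qquad w_j=\frac{h_j^p}{ZA_j}.
\]
Then $\sum_jw_jA_j^2=S/Z\ge\tau^2$ and $\sum_jh_j^{2p}/w_j=SZ$. Let $\sigma_*$ solve \eqref{OT}. For $l\ge\tau^{-2}\log L$, Propositions \ref{oracle} and \ref{compare} give
\[
\sum_jw_j\Delta_j(\nu_{\sigma^l},\nu_{\sigma_*})\le CS/Z.
\]
By \eqref{decode} and Cauchy--Schwarz, $W_p^p(\nu_{\sigma^l},\nu_{\sigma_*})\le C(\tau^p+S)$. As $S\ge\tau$, we conclude that $(\Res^l_K)^p\le CS$.

It remains to estimate $S$. The number $p-1-\kappa$ has the sign of $p-p_d$. The first bound in $A_j$ therefore gives $S\le C\tau$ if $p>p_d$, and $S\le(J+1)\tau$ if $p=p_d$. If $p<p_d$, then $q=p$. Let $h_*=\tau^{p/(p+d)}$, and use the first bound for $h_j\ge h_*$ and the second for $h_j<h_*$. This gives
\[
S\le C\tau h_*^{p-1-\kappa}+C(\tau h_*)^{p/2}=2Ch_*^{p+d/2}=2C\tau^{p\alpha}.\qedhere
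\]
\end{proof}

\subsection{Well spread data}

In this subsection $p=2$, and constants may depend on $\Lambda$. We use two known inequalities. First, a log-concave measure on a convex domain of diameter $D$ has Poincar\'e constant at most $D^2/\pi^2$ \cite{FNT}. Multiplying the measure by a function between $1/\Lambda$ and $\Lambda$ costs at most a factor $\Lambda^2$. Second, $W_2(\beta,\beta')\le2\|\beta'-\beta\|_{\dot H^{-1}(\beta)}$ for measures of equal mass \cite{Pe}. In particular, if $\beta$ has Poincar\'e constant $C_P$ and $\beta'\ll\beta$, then
\begin{equation}\label{peyre}
W_2^2(\beta,\beta')\le4C_P\int\Big(\frac{d\beta'}{d\beta}-1\Big)^2d\beta.
\end{equation}

\begin{proposition}\label{linear}
If $\lambda\in\PP(\Y)$ has density between $1/\Lambda$ and $\Lambda$, then for every $\mu\in\PP(\Y)$,
\[
W_2(\mu,\lambda)\le C\Big(h_J+\sum_{j=0}^Jh_j\sqrt{\Delta_j(\mu,\lambda)}\Big).
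\]
\end{proposition}

\begin{proof}
Let $r_{j,z}=\mu_j(z)/\lambda_j(z)$. Since $\lambda_j(z)$ is comparable to $h_j^d$, formula \eqref{Dj} gives
\begin{equation}\label{ratio}
h_j^d\sum_{z\in I_j}\frac{(r_{j,z}-1)^2}{r_{j,z}+1}\le C\Delta_j(\mu,\lambda),\qquad j\ge0.
\end{equation}
Define $\omega_j=\frac12\sum_z(1+r_{j,z})\varphi_{j,z}\lambda$. Then $\omega_{-1}=\lambda$. Coupling each $r_{J,z}\varphi_{J,z}\lambda$ with $\varphi_{J,z}\mu$ shows that $W_2(\omega_J,\frac{\mu+\lambda}2)\le Ch_J$.

To compare $\omega_j$ and $\omega_{j+1}$, fix $z\in I_j$ and set
\[
\beta_z=(1+r_{j,z})\varphi_{j,z}\lambda,\qquad\beta_z'=\sum_{z'}T_j(z',z)(1+r_{j+1,z'})\varphi_{j+1,z'}\lambda.
\]
By \eqref{refine}, these have equal mass, and their sums over $z$ are $2\omega_j$ and $2\omega_{j+1}$. Let $e$ be the maximum of $|r_{j+1,z'}-1|$ over the children $z'$ of $z$. Since $r_{j,z}$ is a weighted average of these ratios, the common mass is at most $C(1+e)h_j^d$, and $|d\beta_z'/d\beta_z-1|\le2e$. The support of $\beta_z$ has diameter at most $Ch_j$, and its Poincar\'e constant is at most $Ch_j^2$. Using the diameter when $e\ge1$ and \eqref{peyre} when $e<1$, we obtain
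\[
W_2^2(\beta_z,\beta_z')\le Ch_j^{2+d}(1+e)\min\{1,e^2\}\le Ch_j^{2+d}\sum_{z'\text{ child of }z}\frac{(r_{j+1,z'}-1)^2}{r_{j+1,z'}+1}.
\]
Summing over $z$ and using \eqref{ratio} gives $W_2^2(\omega_j,\omega_{j+1})\le Ch_{j+1}^2\Delta_{j+1}(\mu,\lambda)$.

The triangle inequality now bounds $W_2(\frac{\mu+\lambda}2,\lambda)$ by the desired quantity. By convexity of $W_2^2$, we also have $W_2(\mu,\frac{\mu+\lambda}2)\le2^{-1/2}W_2(\mu,\lambda)$. Hence $(1-2^{-1/2})W_2(\mu,\lambda)\le W_2(\frac{\mu+\lambda}2,\lambda)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Take $w_j$ proportional to $h_j^2$, and let $\sigma_*$ solve \eqref{OT}. Since $A_j=\tau/h_j$ when $p=2$, Proposition \ref{compare} bounds both $\Delta(K\nu,K\nu_{\sigma_*})$ and $\Delta(K\nu,K\lambda)$ by $CJ\tau^2$. Proposition \ref{oracle} and the triangle inequality for $\sqrt\Delta$ give
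\[
\sum_{j=0}^Jh_j^2\Delta_j(\nu_{\sigma^l},\lambda)\le CJ\tau^2.
\]
By Proposition \ref{linear} and Cauchy--Schwarz, $W_2(\nu_{\sigma^l},\lambda)\le CJ\tau$. Since $W_2(\lambda,\nu)\le\tau$, the result follows.
\end{proof}

\section{Sharpness for General Channels}\label{sec:sharp}

We treat the two terms in the definition of $\alpha$ separately. For each, we first give a two-state example that depends on the channel. We then give a single noise model that works for all channels.

\subsection{The exponent $1/p$}

Identify $[0,1]$ with an edge of $\Y$. Let $N=\lceil1/\tau\rceil$ and $x_i=i/N$, and let $Y=\{x_0,\dots,x_N\}$. For $1\le i\le N$, choose $z_i\in\{0,1\}$ with $|z_i-x_i|\ge1/2$. Then $|z_i-x_{i-1}|\ge1/4$. Set $\eta=1/(40N)$.

The next lemma says that any channel is about as sensitive to some displacement of length $1/N$ as it is to moving mass $1/N$ across the whole interval.

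\begin{lemma}\label{test}
Let $K$ be a channel, and let $D=\max_{y,y'\in Y}\Delta(K\delta_y,K\delta_{y'})$. There are a function $f:Y\to\R$ and an index $1\le i\le N$ such that
\begin{enumerate}
\item $|f(x_i)-f(x_{i-1})|\ge D/N$;
\item $\big(\int f\,d(\mu-\mu')\big)^2\le10D\,\Delta(K\mu,K\mu')$ for all $\mu,\mu'\in\PP(Y)$.
\end{enumerate}
In particular, $\max f-\min f\le4D$. Moreover, if $x,z\in Y$, $0<m\le1/2$, and $\nu\in\PP(Y)$ satisfies $\nu\ge m(\delta_x+\delta_z)$, then
\begin{equation}\label{cheap}
\KL\big(K\nu\,\big|\,K(\nu+\eta m(\delta_x-\delta_z))\big)\le\eta^2D.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_y$ be the density of $K\delta_y$, and let the pair $u,v$ attain $D$. Set $\psi=(g_u-g_v)/(g_u+g_v)$ and $f(y)=\int\psi g_y$. Then $f(u)-f(v)=D$, which gives (i). Since $\int\psi^2g_u\le D$, the second inequality in \eqref{psi} gives $\int\psi^2g_y\le5D$ for all $y\in Y$. The first inequality in \eqref{psi} now gives (ii).

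For \eqref{cheap}, the second argument has density at least $(1-\eta)m(g_x+g_z)$. By \eqref{facts}, the divergence is at most $\eta^2m\Delta(g_x,g_z)/(1-\eta)\le\eta^2D$.
\end{proof}

\begin{proposition}\label{linetwo}
For every channel, there is a two-state example with exponent $1/p$ in which $\sigma_1^l\ge1/2$ for all $l$.
\end{proposition}

\begin{proof}
With $i$ as in Lemma \ref{test}, let
\[
\nu=\tfrac12(\delta_{x_i}+\delta_{z_i}),\qquad\rho_0=\tfrac12(\delta_{x_{i-1}}+\delta_{z_i}),\qquad\rho_1=\nu+\tfrac\eta2(\delta_{x_i}-\delta_{z_i}).
\]
Then $W_p(\rho_0,\nu)\le\tau$, and \eqref{gap} with $G=\{z_i\}$ gives $W_p^p(\nu_\sigma,\nu)\ge4^{-p}\sigma_1\eta/2$. This is \eqref{twostate}. If $D=0$, then $K\rho_0=K\rho_1=K\nu$. Otherwise, Lemma \ref{test} gives
\[
\Delta(K\nu,K\rho_0)\ge\frac{D}{40N^2}>36\eta^2D\ge36\,\KL(K\nu|K\rho_1).
\]
In either case, Proposition \ref{select} applies.
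\end{proof}

To remove the dependence of the noise model on $K$, we include all $N$ of these examples in one model. Each carries a tag, which makes it costly to use one example in place of another.

\begin{proposition}\label{lineall}
There is a noise model with $2N$ finitely supported states such that, for every channel $K$, some $\nu\in\PP(Y)$ has $\OPT\le\tau$ and $\Res_K^\infty\ge c\,\tau^{1/p}/\log(1/\tau)$.
\end{proposition}

\begin{proof}
Let $M=\lceil8\log N\rceil$. Choose $2M$ points of $Y\cap[\frac14,\frac34]$ at mutual distance at least $1/(8M)$, and group them into $M$ pairs. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{0,1\}^M$. A greedy choice therefore gives $N$ words at mutual Hamming distance at least $M/4$. The $i$th word selects one point from each pair. Let $\zeta_i$ be the uniform probability measure on the selected points, and define
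\[
\nu^i=\tfrac13(\delta_{x_i}+\delta_{z_i}+\zeta_i),\quad
\rho_{i,0}=\tfrac13(\delta_{x_{i-1}}+\delta_{z_i}+\zeta_i),\quad
\rho_{i,1}=\nu^i+\tfrac\eta3(\delta_{x_i}-\delta_{z_i}).
\]
The noise model consists of all the $\rho_{i,0}$ and $\rho_{i,1}$.

Given $K$, take $D,f,i$ from Lemma \ref{test}, and let $\nu=\nu^i$. Then $\OPT\le\tau$. Also $F(\sigma^0)<\infty$, because $\nu\le2\rho_{i,1}$. Let $\sigma=\sigma^\infty$, let $\theta=\sigma_{i,1}$, and let $\beta=1-\sigma_{i,0}-\sigma_{i,1}$. We claim that
\begin{equation}\label{dich}
\beta\ge\eta/24\qquad\text{or}\qquad\theta\ge1/4.
\end{equation}
If $D=0$, then $\sigma=\sigma^0$, and the first alternative holds. Suppose that $D>0$ and that both alternatives fail. Then $\sigma_{i,0}\ge2/3$, and
\[
\Big|\int f\,d(\nu_\sigma-\nu)\Big|\ge\frac23\cdot\frac D{3N}-4D\Big(\frac{\theta\eta}3+\beta\Big)\ge\frac{2D}{9N}-\frac{D\eta}2\ge\frac D{5N}.
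\]
By Lemma \ref{test}(ii) and \eqref{facts}, $F(\sigma)\ge D/(500N^2)$. But \eqref{cheap} gives $\min F\le D/(1600N^2)$. This contradiction proves \eqref{dich}.

We now bound the residual. For $j\ne i$, at least $M/4$ atoms of $\zeta_j$ lie outside the support of $\zeta_i$. All but at most one of them are at distance at least $1/(16M)$ from the support of $\nu$. So $\rho_{j,0}$ and $\rho_{j,1}$ each have mass at least $\frac13(\frac14-\frac1M)\ge\frac1{24}$ at that distance or more. Applying \eqref{gap} with $G=\operatorname{supp}\nu$, and then with $G=\{z_i\}$, we obtain
\[
W_p^p(\nu_\sigma,\nu)\ge\frac{\beta}{24\,(16M)^p},\qquad W_p^p(\nu_\sigma,\nu)\ge4^{-p}\Big(\frac{\theta\eta}3-\beta\Big).
\]
If $\beta\ge\eta/24$, we use the first bound. Otherwise $\theta\ge1/4$, and we use the second. In both cases $W_p^p(\nu_\sigma,\nu)\ge c\,\eta M^{-p}$.
\end{proof}

\subsection{The exponent $(2p+d)/(2p+2d)$}\label{cube}

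Write $\alpha_0=(2p+d)/(2p+2d)$. Let $h$ be the largest power of $1/2$ with $h^{p+d}\le\tau^p$, and now set $N=h^{-d}/4$. Group the $4N$ points of $\{0,h,\dots,1-h\}^d$ into $2N$ pairs $(y_i,y_i')$ of neighbors. For $u\in[-1,1]^{2N}$, define
\[
\mu_u=h^d\sum_{i=1}^{2N}\big((1+u_i)\delta_{y_i}+(1-u_i)\delta_{y_i'}\big).
\]
Transport within pairs is optimal, since distinct grid points are at least $h$ apart. Hence
\begin{equation}\label{lone}
W_p^p(\mu_u,\mu_v)=h^{p+d}\|u-v\|_1,\qquad\text{and}\qquad h^{p+d}\sqrt N\ge c\,\tau^{p\alpha_0}.
\end{equation}
Given a channel $K$, define the linear map $\mathsf A:\R^{2N}\to L^2(K\mu_0)$ by $K\mu_u=(1+\mathsf Au)K\mu_0$. It satisfies $|\mathsf Au|\le\|u\|_\infty$ and $\int\mathsf Au\,dK\mu_0=0$. We write $\|\cdot\|$ for the norm of $L^2(K\mu_0)$, and $e_i$ for the standard basis vectors of $\R^{2N}$.

\begin{proposition}\label{cubetwo}
For every channel, there is a two-state example with exponent $\alpha_0$ and data $\nu=\mu_0$ in which $\sigma_1^l\ge1/2$ for all $l$.
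\end{proposition}

\begin{proof}
Let $i$ maximize $\|\mathsf Ae_i\|$. Averaging over random signs gives $\xi\in\{\pm1\}^{2N}$ with $\|\mathsf A\xi\|^2\le2N\|\mathsf Ae_i\|^2$. We may assume that $\xi_i=1$. Set $\eta=1/(25\sqrt N)$, $\rho_0=\mu_{e_i}$, and $\rho_1=\mu_{\eta\xi}$. Since $\|\sigma_0e_i+\sigma_1\eta\xi\|_1\ge2N\sigma_1\eta$, the conditions \eqref{twostate} follow from \eqref{lone}. Moreover,
\[
\Delta(K\nu,K\rho_0)\ge\tfrac13\|\mathsf Ae_i\|^2,\qquad\KL(K\nu|K\rho_1)\le2\eta^2\|\mathsf A\xi\|^2\le\tfrac4{625}\|\mathsf Ae_i\|^2.
\]
If $\mathsf Ae_i\ne0$, the first alternative of Proposition \ref{select} holds. Otherwise $\mathsf A=0$, and the second holds.
\end{proof}

For a fixed noise model, we use a subspace onto which every linear projection has large $\ell^1$ norm. The limit of RL is a nonlinear function of the data, but Brouwer's theorem lets us extract a linear projection from it.

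\begin{proposition}\label{cubeall}
There is a noise model with finitely many finitely supported states such that, for every channel $K$, some finitely supported $\nu$ has $\OPT\le\tau$ and $\Res_K^\infty\ge c\,\tau^{\alpha_0}$.
\end{proposition}

\begin{proof}
Since $N$ is a power of two, there is an orthogonal $N\times N$ matrix $U$ with entries $\pm N^{-1/2}$. Let $E=\{(w,Uw):w\in\R^N\}$. The bounds $\|Uw\|_\infty\le\|w\|_1/\sqrt N$ and $\|w\|_\infty\le\|Uw\|_1/\sqrt N$ give
\begin{equation}\label{flat}
\|u\|_1\ge\sqrt N\,\|u\|_\infty\qquad\text{for all }u\in E.
\end{equation}
Let $V=E\cap[-\frac12,\frac12]^{2N}$. The noise model consists of the measures $\mu_u$ with $u$ a vertex of $V$, so its mixtures are exactly the $\mu_u$ with $u\in V$. The data will be $\mu_v$ with $\|v\|_\infty\le1/2$, for which $F$ is finite. Fix a channel $K$.

Suppose first that $\mathsf Au=0$ for some $u\in E$ with $\|u\|_\infty=1/2$. The data $\mu_u$ and $\mu_{-u}$ both have $\OPT=0$, and they produce the same RL iterates. By \eqref{lone} and \eqref{flat}, they are at distance at least $c\,\tau^{\alpha_0}$. One of them has residual at least half this distance.

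Now suppose that $\mathsf A$ is injective on $E$. For data $\mu_v$, the RL limit predicts $\mu_{\pi(v)}$, where $\pi(v)$ minimizes
\[
u\mapsto-\int(1+\mathsf Av)\log(1+\mathsf Au)\,dK\mu_0\qquad\text{over }V.
\]
This function is strictly convex in $u$ and jointly continuous in $(u,v)$. Hence $\pi(v)$ is unique and continuous in $v$. Let $\mathcal B=\{u\in E:\|u\|_1\le\sqrt N/16\}$. By \eqref{flat}, $\|u\|_\infty\le1/16$ on $\mathcal B$. We claim that
\begin{equation}\label{claim}
u-\pi(u+e_i/4)\notin\mathcal B\qquad\text{for some }u\in\mathcal B\text{ and some }i.
\end{equation}

Suppose not. For each $i$, the map $u\mapsto u-\pi(u+e_i/4)$ then sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $u^i$, so that $\pi(u^i+e_i/4)=0$. As $0$ is in the relative interior of $V$, the first order condition says that $\mathsf A(u^i+e_i/4)$ is orthogonal to $\mathsf AE$.

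Since $\mathsf A$ is injective on $E$, the subspace $\{v:\mathsf Av\perp\mathsf AE\}$ is a complement of $E$. Let $\Pi$ be the projection onto $E$ along it. Then $\Pi e_i=-4u^i$, and
\[
N=\dim E=\operatorname{tr}\Pi=-4\sum_{i=1}^{2N}(u^i)_i\le\frac N2.
\]
This contradiction proves \eqref{claim}.

Take $u$ and $i$ as in \eqref{claim}, and let $v=u+e_i/4$ and $\nu=\mu_v$. By \eqref{lone}, $\OPT^p\le h^{p+d}/4\le\tau^p$. Since $u-\pi(v)$ lies in $E\setminus\mathcal B$,
\[
(\Res_K^\infty)^p=h^{p+d}\|\pi(v)-v\|_1\ge h^{p+d}\Big(\frac{\sqrt N}{16}-\frac14\Big)\ge c\,\tau^{p\alpha_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:channel}(ii) and \ref{thm:tailored}]
If $p\le p_d$, then $\alpha=\alpha_0$, and we apply Propositions \ref{cubetwo} and \ref{cubeall}. If $p>p_d$, then $\alpha=1/p$, and we apply Propositions \ref{linetwo} and \ref{lineall}.
\end{proof}

\begin{thebibliography}{99}
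\small
\bibitem{BB} Y. Baraud and L. Birg\'e, \emph{Rho-estimators revisited: General theory and applications}, Ann. Statist., 46 (2018).
\bibitem{BBR} F. Bassetti, A. Bodini, and E. Regazzini, \emph{On minimum Kantorovich distance estimators}, Statist. Probab. Lett., 76 (2006).
\bibitem{BL} A. Basu and B. G. Lindsay, \emph{Minimum disparity estimation for continuous models: Efficiency, distributions and robustness}, Ann. Inst. Statist. Math., 46 (1994).
\bibitem{BJGR} E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert, \emph{On parameter estimation with the Wasserstein distance}, Inf. Inference, 8 (2019).
\bibitem{CFN} K. Craig, B. Faktor, and B. Nachman, \emph{Unfolding with a Wasserstein loss}, arXiv:2603.20903, 2026.
\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady, \emph{Information geometry and alternating minimization procedures}, Statist. Decisions, Suppl. 1 (1984).
\bibitem{DSS} S. Dereich, M. Scheutzow, and R. Schottstedt, \emph{Constructive quantization: Approximation by empirical measures}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013).
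\bibitem{En} P. Enflo, \emph{On the nonexistence of uniform homeomorphisms between $L_p$-spaces}, Ark. Mat., 8 (1969).
\bibitem{FNT} V. Ferone, C. Nitsch, and C. Trombetti, \emph{A remark on optimal weighted Poincar\'e inequalities for convex domains}, Rend. Lincei Mat. Appl., 23 (2012).
\bibitem{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015).
\bibitem{Ga} N. D. Gagunashvili, \emph{Binning as a regularization factor: A comparative study of Richardson--Lucy deconvolution and data unfolding with mean integrated squared error optimization}, arXiv:2603.03168, 2026.
\bibitem{LC} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
\bibitem{Lu} L. B. Lucy, \emph{An iterative technique for the rectification of observed distributions}, Astron. J., 79 (1974).
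\bibitem{OP} O. Ordentlich and Y. Polyanskiy, \emph{Strong data processing constant is achieved by binary inputs}, IEEE Trans. Inform. Theory, 68 (2022).
\bibitem{Pe} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var., 24 (2018).
\bibitem{QDTN} U. S. Qureshi, K. Desai, J. Thaler, and B. Nachman, \emph{Reweighting adversarial networks for unbinned unfolding}, arXiv:2606.06603, 2026.
\bibitem{Ri} W. H. Richardson, \emph{Bayesian-based iterative method of image restoration}, J. Opt. Soc. Amer., 62 (1972).
\bibitem{So} A. Sobczyk, \emph{Projections in Minkowski and Banach spaces}, Duke Math. J., 8 (1941).
\bibitem{To} F. Tops{\o}e, \emph{Some inequalities for information divergence and related measures of discrimination}, IEEE Trans. Inform. Theory, 46 (2000).
\bibitem{VSK} Y. Vardi, L. A. Shepp, and L. Kaufman, \emph{A statistical model for positron emission tomography}, J. Amer. Statist. Assoc., 80 (1985).
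\bibitem{VG} T. Vayer and R. Gribonval, \emph{Controlling Wasserstein distances by kernel norms with application to compressive statistical learning}, J. Mach. Learn. Res., 24 (2023).
\bibitem{Zi} A. Zighem, \emph{Sharp comparisons of Wasserstein distances with their sliced variants}, arXiv:2612.02888, 2026.
\end{thebibliography}

\end{document}
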